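# A Triple-Logarithmic Regret Lower Bound and Optimal Algorithm in Finite Stochastic Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite stochastic partial monitoring, the optimal regret is logarithmic if the feedback of the optimal action leaves room for a better action, and bounded if this feedback rules out every rival. Komiyama, Honda and Nakagawa (2015) left open the corner case in which the feedback leaves room only for a tie. We show that a third rate appears there. Every anytime algorithm with $O(\sqrt T)$ worst-case regret suffers regret at least $(C^0/2-o(1))\log\log\log T$, where $C^0$ is the value of an explicit program. For every easy game, we construct one algorithm that attains this constant and also attains the optimal logarithmic or bounded regret at all other strategies with a unique optimal action. The regret in the corner case becomes bounded if the horizon is known, or if a worst-case regret of order $\sqrt{T\log\log T}$ is allowed. We determine the whole trade-off between $\sqrt T$ and $\sqrt{T\log\log T}$, including the constant.

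## 1 Introduction

In partial monitoring, a learner repeatedly selects an action and incurs a loss that depends on a hidden outcome. The learner sees only a symbol determined by the action and the outcome. We consider finite games whose outcomes are drawn independently from an unknown distribution, the opponent's strategy.

An algorithm can be judged by its worst-case regret over all strategies, or by the growth of its regret at a fixed strategy. For the latter criterion, Komiyama et al. [1] proved that the optimal regret is $(C_1^*+o(1))\log T$ under two regularity conditions, and they posed the removal of these conditions as an open problem. Their Appendix A describes a corner case that the second condition excludes. In that case, the strategies consistent with the feedback of the optimal action touch the region where another action is better, but do not enter it.

We determine the optimal regret in this case, and find that it depends on the worst-case guarantee. Consider a two-armed Bernoulli bandit whose arms are known never to pay in the same round, and suppose that the better arm pays with probability $1/2$. If the horizon is known, a minimax-rate-optimal algorithm can have bounded regret on this instance. If the horizon is unknown, the best possible regret of such an algorithm is
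$$\Bigl(\frac{\kappa}{2}+o(1)\Bigr)\log\log\log T,$$
where $\kappa$ is the constant of Lai and Robbins.

### 1.1 Related work

The minimax regret of a finite game is $0$ or of order $\sqrt T$, $T^{2/3}$ or $T$ [2, 3]. The distribution-dependent theory goes back to Lai and Robbins [4] and Graves and Lai [5]. After [1], optimal logarithmic constants were obtained for general decision problems by Dong and Ma [6] and by Wagenmaker and Foster [7]. The Graves–Lai constant is zero in the corner case, so these results do not identify the rate there.

**Sublogarithmic regret:** the closest work besides [1] is that of Lattimore and Munos [8]. They gave one condition for bounded regret and another for logarithmic regret in structured bandits, and they discussed ambiguous examples between the two. Jun and Zhang [9] constructed a structured bandit in which an uninformative arm must be drawn $\Omega(\log\log T)$ times.

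**Unknown horizon:** in unstructured bandits, an anytime algorithm can attain both the minimax rate and the optimal logarithmic constant [10]. Salomon and Audibert [11] showed that knowledge of the horizon matters for deviations of the regret. Our separation concerns its expectation. The cause is the iterated-logarithm barrier in sequential testing, found by Farrell [12]; see [13, 14] for recent results of this kind. Our second-moment argument over many scales is borrowed from adaptive testing [15]. Our algorithm uses sequential design in the manner of Chernoff [16] and [1], and it weighs a possible loss against an e-value as in Grünwald [17].

**Contribution:** first, we prove the triple-logarithmic lower bound, in a form that covers every monotone worst-case guarantee. Second, we give an algorithm that matches it in every easy game without regularity conditions. Third, we show that the triple logarithm disappears when the horizon is known. As a by-product, the logarithmic lower bound in [1, Theorem 2] fails in the corner case, although it is correct under the second regularity condition.

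## 2 Problem Setup

A game has $N\ge2$ actions, $M$ outcomes and $A$ symbols. On outcome $\omega$, action $i$ has loss $L_i(\omega)\in[0,1]$ and returns the symbol $h_i(\omega)$. A strategy $q$ is a distribution over outcomes, and $S_iq$ is the resulting distribution of the symbol of action $i$. Let $N_i(T)$ be the number of selections of $i$ in the first $T$ rounds. The regret is
$$R_T(q)=\sum_i \mathbb E_q[N_i(T)]\,\bigl(L_i^\top q-\min_kL_k^\top q\bigr).$$
We write $\|\cdot\|$ for the $\ell_1$ norm, $D$ for the KL divergence, and $\log^+x=\log\max(x,1)$.

As in [1], we assume global observability: $L_i-L_k\in\sum_l\operatorname{Im}S_l^\top$ for all $i,k$. Hence there are a constant $V\ge1$ and linear functions $\hat L_i$ of a tuple $y=(y_1,\dots,y_N)$ of symbol distributions such that
$$|\hat L_i(y)-\hat L_k(y)-(L_i-L_k)^\top q|\le V\max_l\|y_l-S_lq\|\quad\text{for all }q. \tag{1}$$

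Let $\mathcal C_i$ be the set of strategies under which $i$ is optimal. Actions $i,k$ are neighbors if $\mathcal C_i$ and $\mathcal C_k$ have dimension $M-1$ and their intersection has dimension $M-2$. The game is locally observable if, for all neighbors $i,k$, the vector $L_i-L_k$ lies in the sum of $\operatorname{Im}S_l^\top$ over those $l$ with $\mathcal C_i\cap\mathcal C_k\subset\mathcal C_l$. We call such games *easy*. In a locally observable game, for each horizon $T$ there is an algorithm with worst-case regret $O(\sqrt T)$ [3, Theorem 9].

An algorithm, possibly randomized, is *anytime* if it does not depend on $T$. It is *strongly consistent* if $R_T(q)=o(T^a)$ for all $q$ and $a>0$. Given a nondecreasing $\phi:\mathbb N\to[1,\infty)$, we call it *$\phi$-safe* if it is anytime and, for some constant $B$,
$$R_t(q)\le B\phi(t)\sqrt t\quad\text{for all }t\text{ and }q.$$
Define
$$\ell(n)=\log\log(n+16),\qquad \Phi(T)=\max_{1\le n\le T}\log^+\frac{\sqrt{\ell(n)}}{\phi(n)} .$$
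For $\phi\equiv1$ we have $\Phi(T)=\frac12\log\log\log T+o(1)$.

The largest advantage that $k$ can have over $j$ when $j$ returns the symbol $a$ is
$$u_{jk}(a)=\max\{L_j(\omega)-L_k(\omega):h_j(\omega)=a\}\in[-1,1].$$
We set $u_{jk}(a)=0$ if $j$ never returns $a$. Then
$$(L_j-L_k)^\top q\le u_{jk}^\top S_jq, \tag{2}$$
with equality if and only if $q$ is supported on outcomes that attain these maxima.

Throughout, $p$ is a strategy with a unique optimal action, which we label $1$. Let $p_i=S_ip$, $\Delta_i=(L_i-L_1)^\top p$ and $\Delta_{\min}=\min_{i\ne1}\Delta_i$. For $k\neq1$, put
$$\gamma_k=u_{1k}^\top p_1,\qquad \sigma_k^2=\sum_ap_1(a)u_{1k}(a)^2 .$$
By (2), $\gamma_k$ is the maximum of $(L_1-L_k)^\top q$ subject to $S_1q=p_1$. We distinguish two sets of rivals:
$$K^+=\{k\neq 1:\gamma_k>0\},\qquad K^0=\{k\ne 1:\gamma_k=0,\ \sigma_k>0\}.$$

For $K\subset[N]\setminus\{j\}$, let
$$Q_{j,K}(x,\epsilon)=\{q:\|S_jq-x\|\le\epsilon,\ (L_j-L_k)^\top q\ge0\text{ for some }k\in K\}.$$
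With $Q_K=Q_{1,K}(p_1,0)$, define
$$C_K=\inf\Bigl\{\sum_{i\ne1}r_i\Delta_i:\ r_i>0,\ \ \sum_{i\ne1}r_iD(p_i\Vert S_iq)\ge1\ \text{ for all }q\in Q_K\Bigr\}. \tag{3}$$
Our two constants are $C^+=C_{K^+}$ and $C^0=C_{K^0}$.

Let $\bar Q$ be the set of $q$ with $(L_1-L_k)^\top q\ge0$ for some $k\ne1$. By (1),
$$\max_i\|S_iq-p_i\|\ge\Delta_{\min}/V\quad\text{for }q\in\bar Q, \tag{4}$$
so Pinsker's inequality gives $C_K<\infty$.

Call $q$ *compatible* if $D(p_i\Vert S_iq)<\infty$ for all $i$. Only compatible strategies constrain (3), and $C_K>0$ whenever $Q_K$ contains one. For $k\in K^+$, mixing a little of $p$ into a strategy that attains $\gamma_k$ gives a compatible member of $Q_{K^+}$. Thus $C^+>0$ if and only if $K^+\ne\emptyset$.

We call $p$ a *corner strategy* if $C^+=0<C^0$.

## 3 Regret Lower Bound

The rivals in $K^+$ give the known logarithmic bound, which we restate in our notation.

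**Proposition 1** (cf. [5] and [1, Lemma 1]). *A strongly consistent algorithm, anytime or not, satisfies $R_T(p)\ge(C^+-o(1))\log T$.*

This argument does not apply to a rival in $K^0$. Such a rival never beats action $1$ under a strategy with $S_1q=p_1$, so confusing it with action $1$ seems harmless. Nevertheless, a safe algorithm must collect evidence against it.

**Lemma 2.** *Fix a $\phi$-safe algorithm and $\eta\in(0,1)$. There are constants $T_0$ and $c$ with the following property. If $T\ge T_0$ and $R_T(p)\le\log\log T$, then every compatible $q\in Q_{K^0}$ satisfies*
$$\sum_{i\ne1}\mathbb E_p[N_i(T)]\,D(p_i\Vert S_iq)\ge(1-\eta)\log^+\frac{\sqrt{\ell(T)}}{\phi(T)}-c .$$

The idea is to tilt $q$ so that action $1$ is suboptimal by about $z/\sqrt t$. Staying with action $1$ until round $t$ then costs about $z\sqrt t$, so a safe algorithm may do so only with probability $O(\phi(T)/z)$. For a single $t$, the symbols of action $1$ reveal the tilt when $z$ is large. However, the guarantee is required at every $t\le T$, and fluctuations with $z$ of order $\sqrt{\log\log T}$ occur at some $t$ even without a tilt. Evidence of size $\log(z/\phi(T))$ must therefore come from the other actions.

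**Theorem 3.** *For every $\phi$-safe algorithm and every $\eta\in(0,1)$,*
$$R_T(p)\ge(1-\eta)\,C^0\,\Phi(T)-O(1).$$
*In particular, every anytime algorithm with $O(\sqrt T)$ worst-case regret satisfies*
$$\liminf_{T\to\infty}\frac{R_T(p)}{\log\log\log T}\ge\frac{C^0}{2}.$$

Corner strategies lie on finitely many hyperplanes, but the theorem also constrains the regret near them.

**Corollary 4.** *Let $C^0>0$ at $p$. Every anytime algorithm with $O(\sqrt T)$ worst-case regret satisfies*
$$\sup_TR_T(p')\ge\Bigl(\frac{C^0}{2}-o(1)\Bigr)\log\log\log\frac1{\|p'-p\|}\qquad\text{as }p'\to p.$$

The proofs are in Appendix A.

## 4 PM-CERT Algorithm

PM-CERT exploits an action only while that action is certified. The evidence required for a certificate depends on how suspicious the action's own symbols look. The algorithm consists of an exploitation record for each action, a family of tests, a pilot sample and a fallback algorithm. Each component uses only the observations from its own rounds.

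**Tests:** there is a test $(j,K)$ for each action $j$ and each nonempty $K\subset[N]\setminus\{j\}$. A test proceeds in blocks and can be paused between any two selections.

In block $b$, the test uses a vector $r^b\in[b^{-1/2},b]^N$ and selects each action $i$ exactly $n_i^b=\lceil br_i^b\rceil$ times. Thus $\sqrt b\le n_i^b\le b^2$. Let $y_i^b$ be the empirical distribution of these symbols, and let $\delta_b=b^{-1/8}$. The next vector $r^{b+1}$ minimizes, within its box,
$$\sum_ir_i\bigl(\hat L_i(y^b)-\hat L_j(y^b)+V\delta_b\bigr)$$
subject to
$$\sum_ir_iD(y_i\Vert S_iq)\ge1\quad\text{whenever }\max_i\|y_i-y_i^b\|\le2\delta_b\text{ and }q\in Q_{j,K}(y_j^b,2\delta_b). \tag{5}$$
The all-ones vector is used in block $1$ and whenever (5) is infeasible.

The evidence against $q$ after $b$ blocks is
$$\Lambda_b(q)=\sum_{b'=1}^b\sum_i\Bigl(n_i^{b'}D(y_i^{b'}\Vert S_iq)-A\log(n_i^{b'}+1)\Bigr),\qquad\Lambda_0(q)=0.$$
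The test *rejects a set $Q$ at level $w$* if, for some $b\ge0$ not exceeding its number of completed blocks, $e^{\Lambda_b(q)}\ge w$ for all $q\in Q$.

**Certificates:** suppose that $j$ has been exploited $n\ge1$ times, and let $x_n$ be the empirical distribution of the symbols from those rounds. With $\epsilon_n=n^{-1/4}$ and $\hat\gamma_k=u_{jk}^\top x_n$, define
$$\hat K^+=\{k\ne j:\hat\gamma_k>\epsilon_n\},\qquad \hat K^0=\Bigl\{k\ne j:|\hat\gamma_k|\le\epsilon_n,\ \sum_ax_n(a)u_{jk}(a)^2>0\Bigr\},$$
$$w_n^+=n\log^2(n+2),\qquad w_n^0=\frac{\sqrt n}{\phi(n)}\max_{k\in\hat K^0}\hat\gamma_k. \tag{6}$$
For $*\in\{+,0\}$, *check $*$ passes* if $\hat K^*$ is empty or test $(j,\hat K^*)$ rejects $Q_{j,\hat K^*}(x_n,\epsilon_n)$ at level $w_n^*$. Action $j$ is *certified* if both checks pass or if it has never been exploited.

> **Algorithm 1: main routine of PM-CERT.** Set $m=0$. In each round $t$:
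>
> 1. *Exploitation.* If some action is certified, select one such action.
> 2. *Exploration.* Otherwise, if $m<e^{\sqrt{\log t}}$, increase $m$ by one.
>    - If $m=l^2$ for an integer $l$, select action $1+(l\bmod N)$ and add its symbol to the pilot sample.
>    - If not, let the *leader* $j$ minimize $\hat L_j$ at the empirical distributions of the pilot sample (uniform for unsampled actions). Make the next selection of the test that belongs to a failing check of $j$.
> 3. *Fallback.* Otherwise, make the next selection of Algorithm 2.

> **Algorithm 2: fallback.** In each epoch $s=1,2,\dots$:
>
> 1. Select every action $s^2$ times, obtaining empirical distributions $y$.
> 2. Let $I=\{i:\hat L_i(y)\le\min_k\hat L_k(y)+Vs^{-1/4}\}$. If no strategy has exactly $I$ as its set of optimal actions, replace $I$ by $[N]$.
> 3. For $2^s$ rounds, run a minimax-rate-optimal algorithm for the game restricted to the actions in $I$.

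**Known horizon:** if $T$ is given, we replace the second level in (6) by
$$w_n^0=\frac{n^2}{T}\Bigl(\max_{k\in\hat K^0}\hat\gamma_k\Bigr)_+^2 . \tag{7}$$

## 5 Example

The bandit from the introduction has the loss and feedback matrices
$$L=\begin{pmatrix}0&1&1\\1&0&1\end{pmatrix},\qquad H=\begin{pmatrix}1&2&2\\2&1&2\end{pmatrix}.$$
This game is easy. Let $p=(\mu_1,\mu_2,1-\mu_1-\mu_2)$ have full support, with $\mu_1>\mu_2$. Then $u_{12}=(-1,1)$, $\gamma_2=1-2\mu_1$ and $\sigma_2=1$.

For $\mu_1\le1/2$, the set $Q_{\{2\}}$ consists of the strategies with $q(1)=\mu_1$ and $\mu_1\le q(2)\le1-\mu_1$. Hence
$$C_{\{2\}}=\kappa:=\frac{\mu_1-\mu_2}{d(\mu_2\Vert\mu_1)},$$
where $d$ is the Bernoulli KL divergence. Section 3 and Theorem 5 below give the following optimal regrets for strongly consistent algorithms. The unbounded entries are exact up to a factor $1+o(1)$.

| Horizon | Worst-case regret | $\mu_1<\frac12$ | $\mu_1=\frac12$ | $\mu_1>\frac12$ |
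|---|---|---|---|---|
| unknown | $O(\sqrt T)$ | $\kappa\log T$ | $\frac12\kappa\log\log\log T$ | $O(1)$ |
| unknown | $O(\sqrt T(\log\log T)^\beta)$, $0<\beta<\frac12$ | $\kappa\log T$ | $(\frac12-\beta)\kappa\log\log\log T$ | $O(1)$ |
| unknown | $O(\sqrt{T\log\log T})$ | $\kappa\log T$ | $O(1)$ | $O(1)$ |
| known | $O(\sqrt T)$ | $\kappa\log T$ | $O(1)$ | $O(1)$ |

## 6 Theoretical Analysis

**Theorem 5.** *In an easy game, PM-CERT is $\phi$-safe and strongly consistent. For every $p$ with a unique optimal action and every $\eta>0$,*
$$R_T(p)\le(1+\eta)\bigl(C^+\log T+C^0\Phi(T)\bigr)+O(1). \tag{8}$$
*The known-horizon version (7) is strongly consistent, has worst-case regret $O(\sqrt T)$, and satisfies (8) without the term $C^0\Phi(T)$.*

The $O(1)$ term may depend on the game, $p$ and $\eta$. The proof is in Appendix B. Together with Section 3, the theorem gives a classification.

**Corollary 6.** *In an easy game, consider the anytime, strongly consistent algorithms with $O(\sqrt T)$ worst-case regret. At a strategy with a unique optimal action, their optimal regret is*
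$$\begin{cases}(C^++o(1))\log T&\text{if }C^+>0,\\[2pt] (C^0/2+o(1))\log\log\log T&\text{if }C^+=0<C^0,\\[2pt] O(1)&\text{if }C^+=C^0=0,\end{cases}$$
*and one algorithm attains it at all these strategies. At a corner strategy, a $\phi$-safe algorithm can have bounded regret if and only if $\phi(T)=\Omega(\sqrt{\log\log T})$.*

**Relation to the constant of [1]:** the program for $C_1^*$ ranges over the strategies in $\mathrm{cl}(\mathcal C_1^c)$ with $S_1q=p_1$. Under the second regularity condition of [1], this set is $Q_{K^+}$ and $C_1^*=C^+$.

In general, $\mathrm{cl}(\mathcal C_1^c)$ is the union of the sets $\{q:(L_1-L_k)^\top q\ge0\}$ over the actions $k$ that beat action $1$ on some outcome. For $p$ of full support, this gives $C_1^*=C_{K^+\cup K^0}$. At a corner strategy of full support we therefore have $C_1^*=C^0>0$, while PM-CERT has regret $o(\log T)$.

Thus Theorem 2 of [1] fails at these strategies. Its proof applies a lemma about $\mathcal C_1^c$ to a point of the closure. The constant $C_1^*$ still determines the optimal regret in Corollary 6, as the coefficient of $\frac12\log\log\log T$.

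**Finite-time bounds:** in Section 5, the strategies with $\mu_1>1/2$ satisfy both regularity conditions of [1] and have $C_1^*=0$. Let $\mu_1\downarrow1/2$ with a fixed gap and apply Corollary 4. It follows that no anytime algorithm with $O(\sqrt T)$ worst-case regret satisfies $R_T(p)\le c\,C_1^*\log T+g(\Delta_{\min})$ for all $T$ and all these strategies, whatever the constant $c$ and the function $g$.

**Scope:** the proof of (8) uses neither local observability nor any property of the fallback. In a hard game, one can take $\phi=\sqrt\ell$ and an anytime fallback with $O(T^{2/3})$ regret. Then $\Phi=0$ and the minimax rate is preserved, so the triple logarithm is specific to easy games. We have not determined the optimal regret at strategies with several optimal actions, and PM-CERT is not tuned for practical horizons.

## A Proof: Regret Lower Bound

Draw in advance the symbols $X_1,\dots,X_T$ that action $1$ will return at its successive selections. If $S_1q=p_1$, they have the same law under $p$ and $q$.

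Let such a $q$ be compatible, and let $F$ be an event determined by $X_1,\dots,X_T$ and the first $T$ rounds. The chain rule and the data-processing inequality (see [18]) give
$$\sum_{i\ne1}\mathbb E_p[N_i(T)]\,D(p_i\Vert S_iq)\ge d\bigl(\mathbb P_p(F)\Vert\mathbb P_q(F)\bigr)\ge\mathbb P_p(F)\log\frac1{\mathbb P_q(F)}-\log2. \tag{9}$$

*Proof of Proposition 1.* We may assume that $\liminf R_T(p)/\log T$ is finite. Take a subsequence that attains it and along which $\mathbb E_p[N_i(T)]/\log T\to r_i$ for all $i\ne1$.

Let $q\in Q_{K^+}$ be compatible, with $(L_1-L_k)^\top q\ge0$ for some $k\in K^+$. Choose $q'$ with $S_1q'=p_1$ and $(L_1-L_k)^\top q'>0$. For $0<\lambda<1$, action $1$ is suboptimal under $q_\lambda=(1-\lambda)q+\lambda q'$.

For $F=\{N_1(T)\ge T/2\}$, strong consistency gives $\mathbb P_p(F)\to1$ and $\mathbb P_{q_\lambda}(F)\le T^{-1+o(1)}$. By (9),
$$1\le\sum_{i\ne1}r_iD(p_i\Vert S_iq_\lambda)\le\sum_{i\ne1}r_i\bigl(D(p_i\Vert S_iq)-\log(1-\lambda)\bigr).$$
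Letting $\lambda\to0$ shows that $(r_i+\epsilon)_{i\ne1}$ is feasible in (3) for every $\epsilon>0$. Hence $\sum_{i\neq1}r_i\Delta_i\ge C^+$. ∎

*Proof of Lemma 2.*

**Notation:** let
$$J=\lfloor\sqrt{\log T}\rfloor,\qquad z=\tfrac12\sqrt{\log J},\qquad t_s=J^{2s},\qquad\theta_s=zJ^{-s}\qquad(s=1,\dots,J).$$
For large $T$ we have $t_J\le T$, $\sqrt J\le t_1/2$ and $\sqrt{\ell(T)}/3\le z\le\sqrt J/2$.

Let $q\in Q_{K^0}$ be compatible. Choose $k\in K^0$ with $(L_1-L_k)^\top q\ge0$, and write $u=u_{1k}$ and $\sigma=\sigma_k$. Since $\gamma_k=0$, equality holds in (2). Thus $L_1(\omega)-L_k(\omega)=u(h_1(\omega))$ on the support of $q$.

Define
$$q_s(\omega)=q(\omega)\bigl(1+\theta_su(h_1(\omega))\bigr).$$
This is a strategy because $u^\top p_1=0$ and $\theta_s<1$. It satisfies
$$(L_1-L_k)^\top q_s=\theta_s\sigma^2,\qquad(S_1q_s)(a)=p_1(a)(1+\theta_su(a)),\qquad S_iq_s\ge(1-\theta_s)S_iq. \tag{10}$$
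Finally, let
$$Z_s=\prod_{n=1}^{t_s}(1+\theta_su(X_n)),\qquad Z=\frac1J\sum_{s=1}^JZ_s,\qquad F=\{Z\ge1/2,\ T-N_1(T)\le\sqrt J\}.$$

**First step ($F$ is likely under $p$):** the variables $u(X_n)$ are independent, with mean $0$ and variance $\sigma^2\le1$. Hence $\mathbb E_pZ=1$, and for $s\le s'$,
$$\mathbb E_p[Z_sZ_{s'}]=(1+\theta_s\theta_{s'}\sigma^2)^{t_s}\le\exp(z^2J^{s-s'}).$$
Separating the diagonal terms gives
$$\operatorname{Var}_pZ\le\frac{e^{z^2}}J+e^{z^2/J}-1=J^{-3/4}+e^{z^2/J}-1\to0.$$
By the inequalities of Chebyshev and Markov,
$$\mathbb P_p(F^c)\le4\operatorname{Var}_pZ+\frac{\log\log T}{\Delta_{\min}\sqrt J}.$$
This is at most $\eta$ for $T\ge T_0$, where $T_0$ does not depend on $q$.

**Second step ($F$ is unlikely under $q$):** let $F_s=\{t_s-N_1(t_s)\le\sqrt J\}$, which contains $F$. On $F_s$ we have $N_1(t_s)\ge t_s/2$. Safety at round $t_s$ and (10) give
$$\mathbb P_{q_s}(F_s)\le\frac{B\phi(t_s)\sqrt{t_s}}{\theta_s\sigma^2t_s/2}\le\frac{2B\phi(T)}{z\sigma^2}.$$

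Consider the joint law of $X_1,\dots,X_{t_s}$ and the first $t_s$ rounds. By (10), on $F_s$ its likelihood ratio of $q_s$ to $q$ is at least
$$Z_s(1-\theta_s)^{\sqrt J}\ge Z_s(1-z/\sqrt J)\ge Z_s/2.$$
Therefore $\mathbb P_{q_s}(F_s)\ge\frac12\mathbb E_q[Z_s\mathbf 1_{F_s}]\ge\frac12\mathbb E_q[Z_s\mathbf 1_F]$. Averaging over $s$ yields
$$\frac{2B\phi(T)}{z\sigma^2}\ge\frac12\mathbb E_q[Z\mathbf 1_F]\ge\frac14\mathbb P_q(F).$$
Hence $\mathbb P_q(F)\le24B\phi(T)/(\sigma^2\sqrt{\ell(T)})$.

**Last step:** since also $\mathbb P_q(F)\le1$,
$$\log\frac1{\mathbb P_q(F)}\ge\log^+\frac{\sqrt{\ell(T)}}{\phi(T)}-\log^+\frac{24B}{\sigma^2}.$$
Inequality (9) proves the lemma with $c=\log2+\max_{k\in K^0}\log^+(24B/\sigma_k^2)$. ∎

*Proof of Theorem 3.* Assume $C^0>0$, and let $\lambda_T$ be the right-hand side in Lemma 2. We claim that $R_T(p)\ge C^0\lambda_T$ for all large $T$.

This is clear if $\lambda_T\le0$. It is also clear if $R_T(p)>\log\log T$, because $\lambda_T\le\frac12\log\ell(T)$. In the remaining case, Lemma 2 shows that $r_i=\mathbb E_p[N_i(T)]/\lambda_T+\epsilon$ is feasible in (3) for every $\epsilon>0$, which proves the claim.

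After enlarging the constant, we have for all $n\ge1$
$$R_n(p)\ge(1-\eta)C^0\log^+\frac{\sqrt{\ell(n)}}{\phi(n)}-c'.$$
The regret of an anytime algorithm is nondecreasing, so we may take the maximum over $n\le T$. ∎

*Proof of Corollary 4.* Let $\epsilon=\|p'-p\|$ and $T=\lfloor\epsilon^{-1/2}\rfloor$. The laws of the first $T$ rounds under $p$ and $p'$ differ by at most $T\epsilon$ in total variation, and each gap changes by at most $\epsilon$. Hence
$$R_T(p')\ge R_T(p)-T^2\epsilon-T\epsilon\ge R_T(p)-2.$$
Now apply Theorem 3. ∎

## B Optimality of PM-CERT

We give each component its own independent supply of outcomes, which does not change the law of the play. The infinite run of each component is then defined in advance. The main routine only decides how long an initial segment of that run is used.

For the empirical distribution $\hat x$ of $n$ independent symbols with law $x$, Hoeffding's inequality and a union bound over sets of symbols give
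$$\mathbb P(\|\hat x-x\|\ge\epsilon)\le2^Ae^{-n\epsilon^2/2}. \tag{11}$$

Call a random variable $Y\ge0$ *light* if $\mathbb P(Y>v)\le c\exp(-v^\alpha)$ for some $c,\alpha>0$ and all $v\ge 0$. Light variables have finite moments of all orders. Their sums, maxima, constant multiples and positive powers are light. If the $n$-th event of a sequence has probability at most $c\exp(-c'n^\alpha)$, then the last index at which an event occurs is light.

### B.1 Properties of the components

**Lemma 7.** *In an easy game, Algorithm 2 has worst-case regret $O(\sqrt T)$, and regret $O(\log^3T)$ at every fixed strategy.*

*Proof.* Let $I$ be the set of optimal actions at some strategy $q_0$. We first show that the game restricted to $I$ is locally observable.

Put $\psi(q)=(1-\lambda)q_0+\lambda q$. For small $\lambda>0$, every action outside $I$ is worse than every action in $I$ on the range of $\psi$. For $i,k\in I$ we have $(L_i-L_k)^\top\psi(q)=\lambda(L_i-L_k)^\top q$. Hence the cell of $i$ in the restricted game is $\psi^{-1}(\mathcal C_i)$.

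Let $i,k$ be neighbors in the restricted game. Since $\psi$ preserves dimension and $L_i\ne L_k$, they are also neighbors in the original game. Any $l$ with $\mathcal C_i\cap\mathcal C_k\subset\mathcal C_l$ is optimal at $q_0$, so it belongs to $I$. The inclusion persists under $\psi^{-1}$. This proves local observability of the restricted game.

Now fix $q$. By (11) and (1), outside an event of probability $N2^Ae^{-s^{3/2}/2}$, the set first computed in step 2 contains all optimal actions and only actions with gap at most $2Vs^{-1/4}$. The exceptional events cost at most $\sum_s2^sN2^Ae^{-s^{3/2}/2}<\infty$ in total.

Outside these events, step 3 has expected regret $O(2^{s/2})$ by [3, Theorem 9], uniformly in $q$. For fixed $q$ and large $s$, the set $I$ is exactly the optimal set and step 3 has no regret. Step 1 costs at most $Ns^2$. Summing over $s\le\log_2T+1$ proves both claims. ∎

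**Lemma 8.** *The expected regret of the exploitation rounds is $O(\phi(T)\sqrt T)$ uniformly in $q$, and $O(1)$ for each fixed $q$. With (7), the same holds with $O(\sqrt T)$ as the uniform bound.*

*Proof.* For $n$ symbols with law $x$, an empirical distribution $y$ occurs with probability at most $e^{-nD(y\Vert x)}$, and there are at most $(n+1)^A$ possible $y$ [19, Section 11.1]. Hence, for each test, $e^{\Lambda_b(q)}$ is a nonnegative supermartingale under $q$ that starts at $1$.

Fix an action $j$ with gap $\Delta>0$ under $q$, and let $k$ be optimal under $q$. Let $W$ be the supremum of $e^{\Lambda_b(q)}$ over all $b$ and all tests of $j$. Ville's inequality gives $\mathbb P_q(W\ge w)\le2^N/w$.

Suppose that $\|x_n-S_jq\|\le\min(\epsilon_n,\Delta/2)$. By (2), $\hat\gamma_k\ge\Delta/2>0$. Thus $k\in\hat K^*$ for some $*\in\{+,0\}$, and $q\in Q_{j,\hat K^*}(x_n,\epsilon_n)$. An $(n+1)$-th exploitation of $j$ then requires $W\ge w_n^*$. Moreover, $*=0$ is possible only if $\Delta\le2\epsilon_n$.

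The probability of an $(n+1)$-th exploitation of $j$ is therefore at most
$$2^Ae^{-\sqrt n/2}+2^Ae^{-n\Delta^2/8}+\frac{2^N}{n\log^2(n+2)}+\mathbf 1[\Delta\le2\epsilon_n]\,\frac{2^{N+1}\phi(n)}{\Delta\sqrt n}.$$
For fixed $\Delta$, this is summable in $n$. For the uniform bound, multiply by $\Delta\le1$, use $\Delta e^{-n\Delta^2/8}\le2/\sqrt n$, and sum over $n<T$.

With (7), the last term becomes $\mathbf 1[\Delta\le2\epsilon_n]\min(1,v^2/n^2)$, where $v=2^{N/2+1}\sqrt T/\Delta$. Its sum over $n$ is at most $\min(16/\Delta^4,2v)$, which gives both claims. ∎

In the rest of this appendix, $p$ and $\eta\in(0,1)$ are fixed. Constants may depend on them and on the game.

**Lemma 9.** *For each test $(1,K)$, there are a light $Y$ and a constant $\bar\epsilon>0$ such that the following hold under $p$ for all integers $b\ge Y$.*

*(a) The regret of the first $b$ blocks is at most $(C_K+\eta)b^2/2$.*

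*(b) $\Lambda_b\ge(1-\eta)b^2/2$ on $Q_{1,K}(p_1,\delta_b)$.*

*(c) $\Lambda_b\ge b$ on $\bar Q$.*

*(d) If $K=K^0$ and $C^0=0$, then $\Lambda_b\ge4\log(2/\epsilon)$ on $Q_{1,K}(p_1,\epsilon)$ for all $\epsilon\in(0,\bar\epsilon]$.*

*Proof.* Call block $b$ good if $\max_i\|y_i^b-p_i\|\le\delta_b$. By (11), it fails to be good with probability at most $N2^Ae^{-b^{1/4}/2}$. So all blocks from some light index $b_0$ on are good, and we may take $b_0$ larger than any given constant. The terms subtracted in $\Lambda_b$ total at most $NAb\log(b^2+1)$, and its divergence terms are nonnegative.

(a) Choose $r^\circ\in(0,\infty)^N$ with $\sum_ir_i^\circ\Delta_i\le C_K+\eta/4$ and $\sum_ir_i^\circ D(p_i\Vert S_iq)>1$ on $Q_K$. There is $\delta>0$ such that
$$\sum_ir_i^\circ D(y_i\Vert S_iq)\ge1\quad\text{whenever }\max_i\|y_i-p_i\|\le\delta\text{ and }q\in Q_{1,K}(p_1,\delta).$$
Otherwise, compactness and the joint lower semicontinuity of $D$ would give a point of $Q_K$ that violates the strict inequality.

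For $b\ge b_0$ we may assume that $3\delta_b\le\delta$ and that $r^\circ$ lies in the box for block $b+1$. Then $r^\circ$ satisfies (5). By (1) and the optimality of $r^{b+1}$,
$$\sum_ir_i^{b+1}\Delta_i\le\sum_ir_i^\circ(\Delta_i+2V\delta_b)\le C_K+\eta/2.$$
The regret of the first $b$ blocks is thus at most $Nb_0^3+\sum_{b'\le b}\bigl(b'(C_K+\eta/2)+N\bigr)$. This proves (a) for $b\ge cb_0^2$ with a large constant $c$.

(b) For $b_0\le b'<b$, we have $\max_i\|y_i^{b'+1}-y_i^{b'}\|\le2\delta_{b'}$ and $Q_{1,K}(p_1,\delta_b)\subset Q_{1,K}(y_1^{b'},2\delta_{b'})$. By (5), the divergence terms of block $b'+1$ sum to at least $b'+1$ on $Q_{1,K}(p_1,\delta_b)$. On this set, therefore,
$$\Lambda_b\ge(b^2-b_0^2)/2-NAb\log(b^2+1),$$
which proves (b) for $b\ge cb_0$.

(c) By (4) and Pinsker's inequality, the divergence terms of each block $b'\ge b_0$ sum to at least $c'\sqrt{b'}$ on $\bar Q$, for a constant $c'>0$. For $b\ge2b_0$ their total is at least $c''b^{3/2}$. This proves (c) for $b\ge cb_0$.

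(d) For $k\in K^0$, let
$$E_k=\{\omega:p_1(h_1(\omega))>0,\ L_1(\omega)-L_k(\omega)=u_{1k}(h_1(\omega))\}.$$
Spreading each mass $p_1(a)$ uniformly over the outcomes of $E_k$ with symbol $a$ gives a member of $Q_{K^0}$ with support $E_k$. It is not compatible, since $C^0=0$. So there are an action $i$ and a symbol $a$ such that $p_i(a)>0$ and $h_i(\omega)\ne a$ on $E_k$.

Let $q\in Q_{1,\{k\}}(p_1,\epsilon)$. The outcomes with $p_1(h_1(\omega))=0$ have $q$-mass at most $\epsilon$. Also,
$$\sum_\omega q(\omega)\bigl[u_{1k}(h_1(\omega))-L_1(\omega)+L_k(\omega)\bigr]\le u_{1k}^\top S_1q\le\epsilon.$$
Each bracket is zero or a positive constant. It follows that $(S_iq)(a)\le q(E_k^c)\le c\epsilon$.

In a block $b'\ge b_0$ we have $y_i^{b'}(a)\ge p_i(a)/2$. For sufficiently small $\bar\epsilon$ and all $\epsilon\le\bar\epsilon$,
$$D(y_i^{b'}\Vert S_iq)\ge\frac{p_i(a)}2\log\frac1{c\epsilon}-\log A\ge c'\log\frac2\epsilon.$$
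Summing as in (c) gives $\Lambda_b(q)\ge c''b^{3/2}\log(2/\epsilon)-NAb\log(b^2+1)$. This proves (d) for $b\ge cb_0$. ∎

**Lemma 10.** *For the exploitation record of action $1$, there is a light $Y\ge1$ such that, for all $n$ with $Y\le n\le T$,*
$$\|x_n-p_1\|\le\epsilon_n,\qquad\hat K^+=K^+,\qquad\hat K^0=K^0,$$
*and $\log^+w_n^0\le\Phi(T)+\log Y$ if $K^0\ne\emptyset$. With (7), the same holds with $0$ in place of $\Phi(T)$, and the tail bound on $Y$ is uniform in $T$.*

*Proof.* By (11), $\|x_n-p_1\|\le\epsilon_n$ holds from a light index on, and then $|\hat\gamma_k-\gamma_k|\le\epsilon_n$. Once $2\epsilon_n$ is smaller than every nonzero $|\gamma_k|$ and every nonzero $p_1(a)$, the estimated sets equal the true ones.

For $k\in K^0$, the quantity $U_n=n\,u_{1k}^\top x_n$ is a sum of $n$ independent centered variables in $[-1,1]$. For $g\ge4$ and $s\ge0$, Hoeffding's maximal inequality gives
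$$\mathbb P\bigl(U_n>g\sqrt{n\ell(n)}\text{ for some }n\in[2^s,2^{s+1})\bigr)\le e^{-g^2\ell(2^s)/4}\le\frac{e^{-g^2/8}}{\log^2(2^s+16)}.$$
Summing over $s$ and $k$ shows that
$$G=\max_{k\in K^0}\sup_n\frac{(U_n)_+}{\sqrt{n\ell(n)}}$$
is light. When $\hat K^0=K^0$, we have $w_n^0\le G\sqrt{\ell(n)}/\phi(n)$, so it suffices to take $Y\ge G$.

With (7), we have $w_n^0\le G_T^2$, where $G_T=\max_{k\in K^0}\max_{n\le T}(U_n)_+/\sqrt T$. The maximal inequality gives $\mathbb P(G_T>g)\le Ne^{-g^2/2}$, and we take $Y\ge G_T^2$. ∎

### B.2 Regret analysis of PM-CERT

*Proof of Theorem 5.* There are at most $e^{\sqrt{\log T}}+1$ exploration rounds. The fallback rounds cost no more than the first $T$ rounds of Algorithm 2. The worst-case bounds and strong consistency thus follow from Lemmas 7 and 8.

We turn to (8). By Lemma 8, exploitation costs $O(1)$.

At the $m$-th exploration round, the pilot sample contains at least $\lfloor(\sqrt m-1)/N\rfloor$ symbols of each action. By (1) and (11), the leader equals $1$ for all $m$ beyond a light index. Let $Y\ge1$ be a light variable that exceeds this index and the variables in Lemmas 9 and 10. The tests of actions $j\ne1$ then use at most $Y$ rounds.

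Let $n$ denote the current number of exploitations of action $1$. A test is advanced only when its check fails. So if $b$ completed blocks suffice to pass the check at count $n$, the test does not start block $b+1$ at that count.

**Fallback rounds:** every set checked for action $1$ lies in $\bar Q$, and every level is at most $(n+2)^3$. By Lemma 9(c),
$$\lceil Y+3\log(n+2)\rceil\ \text{ blocks suffice at count }n. \tag{12}$$
The first $b$ blocks of a test take at most $Nb^3$ rounds. Hence the number $m_t$ of exploration rounds up to round $t$ satisfies
$$m_t\le Y+\sqrt{m_t}+c(Y+\log t)^3,$$
and so $m_t\le c'(Y+\log t)^3$.

A fallback at round $t$ requires $m_t\ge e^{\sqrt{\log t}}$. For $t$ beyond a constant, this implies $Y\ge e^{\sqrt{\log t}/4}$. Since $Y$ is light, the probabilities of these events are summable. The fallback rounds therefore cost $O(1)$.

**Number of blocks:** let $\lambda^+=\log w_T^+$ and $\lambda^0=\Phi(T)$. For the known-horizon version, let $\lambda^0=0$.

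Suppose that $n\ge c_1Y$, where $c_1$ is a large constant. By Lemma 10, only the tests $(1,K^+)$ and $(1,K^0)$ are checked for action $1$, and the checked sets lie in $Q_{1,K^*}(p_1,2\epsilon_n)$. Put
$$b=\Bigl\lceil Y+\sqrt{2(\log^+w_n^*)/(1-\eta)}\Bigr\rceil.$$
For large $c_1$ we have $b\le n^2/256$, which means $2\epsilon_n\le\delta_b$. By Lemma 9(b), $b$ blocks suffice to pass check $*$.

If $C^0=0$, we apply Lemma 9(d) with $\epsilon=2\epsilon_n$, which is at most $\bar\epsilon$ for large $c_1$. It gives evidence at least $\log n$ after $\lceil Y\rceil$ blocks. Since $w_n^0\le n$, these blocks suffice to pass check $0$.

For $n<c_1Y$ we use (12). Recall also that $C^+>0$ whenever $K^+\ne\emptyset$. Together with the bound on $w_n^0$ in Lemma 10, these facts give a light $Y'\ge Y+1$ such that, up to round $T$, test $(1,K)$ starts at most $b_K$ blocks, where
$$b_K=\begin{cases}Y'+\sqrt{2\lambda^*/(1-\eta)}&\text{if }K=K^*\text{ and }C^*>0\text{ for some }*\in\{+,0\},\\ Y'&\text{otherwise.}\end{cases}$$

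**Exploration rounds:** by Lemma 9(a), the tests of action $1$ cost at most $\sum_K(C_K+\eta)b_K^2/2$. From $m_T\le Y+\sqrt{m_T}+N\sum_Kb_K^3$, the pilot rounds cost at most
$$\sqrt{m_T}\le c\sum_Kb_K^{3/2}\le\sum_K\eta b_K^2/2+O(1).$$
We now use $(v+w)^2\le(1+\eta)v^2+(1+1/\eta)w^2$ and $\mathbb E[Y'^2]<\infty$ to obtain
$$R_T(p)\le\frac{1+\eta}{1-\eta}\sum_{*\in\{+,0\}:\,C^*>0}(C^*+2\eta)\lambda^*+O(1).$$
Finally, $\lambda^+\le(1+\eta)\log T+O(1)$. Since $\eta$ can be taken arbitrarily small, this proves (8) and its known-horizon version. ∎
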